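\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Optimal time dependence of the error in\\ replicator-mutator particle systems: an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particles that diffuse and are resampled according to a potential approximate the replicator-mutator PDE on $\Rd$. Borghi recently estimated the error in a bounded Wasserstein distance, with a constant of order $e^{CT^2}$ on the time horizon $T$. We determine how fast the best constant $K(T)$ can grow. Under the same growth and moment hypotheses, and with positive diffusion, we prove that $\int_1^\infty T^{-2}\log K(T)\,\d T<\infty$. Hence no admissible potential produces exponential growth. The test is exact: if the initial law has an exponential moment and $g$ is nondecreasing with $\int_1^\infty T^{-2}g(T)\,\d T<\infty$, then for some smooth bounded potential a system of $e^{g(T)}$ particles is asymptotically at maximal distance from the solution. For every admissible potential we also bound $\log K(T)$ from above and below in terms of the mean fitness of the solution. The main tools are the log-convexity and the analyticity in time of the Schr\"odinger semigroup.
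\end{abstract}

\bigskip
\textbf{keywords:} Interacting particle systems, replicator-mutator equation, Feynman--Kac semigroups, lower bounds, cost of selection

\bigskip
\textbf{MSCcodes:} 65C35, 60K35, 47D08, 92D15

\section{Introduction and main result}

Models of selection and mutation are used in population genetics, in Sequential Monte Carlo and in evolutionary optimization. In each of these fields a finite population is compared with a deterministic equation, often over long times. The basic example is the replicator-mutator equation
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\frac{\sigma^2}{2}\Delta\rho_t-\bigl(V-\rho_t(V)\bigr)\rho_t ,
\end{equation}
where $V:\Rd\to[0,\infty)$ is a potential and $\rho_t(V)=\int V\d\rho_t$. The equation can amplify a mass far smaller than $1/N$, which a population of size $N$ does not see. A Gr\"onwall argument allows this amplification to be exponential in time. We ask how large it really can be.

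We study the particle system of \cite{borghi}, with time step $\tau\in(0,1]$ and $t_n=n\tau$.

\medskip
\noindent\textbf{Algorithm 1.} Start from $N$ independent particles $X_0^i$ with law $\rho_0$. Given the particles at step $n$, do the following independently for each $i$.
\begin{enumerate}[1.,itemsep=0pt]
\item With probability $e^{-\tau V(X_n^i)}$ take $J=i$ as parent. Otherwise \emph{resample}: draw the parent $J\in\{1,\dots,N\}$ with probabilities proportional to $e^{-\tau V(X_n^j)}$.
\item Set $X_{n+1}^i=X_n^J+\sigma\sqrt\tau\,\xi_n^i$, with $\xi_n^i$ an independent standard Gaussian vector.
\end{enumerate}

\begin{assumption}\label{asm}
We have $\sigma>0$ and $M_4:=\int|x|^4\d\rho_0<\infty$. The potential $V\in C^2(\Rd)$ is nonnegative and, for some $C_V>0$ and all $x$,
\[
V(x)+|\Delta V(x)|\le C_V(1+|x|^2),\qquad |\nabla V(x)|\le C_V+V(x).
\]
\end{assumption}

Let $\rho_n^N$ be the empirical measure of the particles. As in \cite{borghi}, $\rho_t$ is the solution of \eqref{eq:pde} given by the Feynman--Kac formula, recalled in Section \ref{sec:lemmas}. Let $\W\le1$ be the Wasserstein-1 distance with cost $|x-y|\wedge1$, and let $\ve(N,d)$ equal $N^{-1/2}$, $(1+\log N)N^{-1/2}$ and $N^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$ respectively. Define $K(T)$ as the smallest number $K\ge1$ such that
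\begin{equation}\label{eq:K}
\max_{t_n\le T}\E\,\W(\rho_n^N,\rho_{t_n})\le K\,\bigl(\ve(N,d)+\tau\bigr)\qquad\text{for all }N\ge1,\ \tau\in(0,1].
\end{equation}
The function $K$ is nondecreasing. The main theorem of \cite{borghi} says that, under Assumption \ref{asm},
\[
K(T)\le C(1+T^2)e^{C(1+T^2)}.
\]

\subsection{Contribution}

Our main result identifies the growth that $K$ can have. We write $f\asymp g$ if $f/g$ stays between two positive constants for large arguments. An exponential moment means that $\int e^{c|x|}\d\rho_0<\infty$ for some $c>0$.

\begin{theorem}\label{t:main} Let $d\ge1$ and $\sigma>0$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{asm},
\[
\int_1^\infty\frac{\log K(T)}{T^2}\,\d T<\infty .
\]
\item Let $\rho_0$ have an exponential moment, and let $g:[1,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty T^{-2}g(T)\,\d T<\infty$. There is a smooth $V\ge0$, bounded together with all its derivatives, such that $K(T)\ge e^{g(T)}$ for all large $T$ and
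\[
\lim_{T\to\infty}\ \inf\Bigl\{\E\,\W(\rho_n^N,\rho_{t_n})\ :\ \tau\in(0,1],\ t_n\ge T,\ N\le e^{g(t_n)}\Bigr\}=1 .
\]
\item If in (ii) the function $g$ is positive, $g(T)/T$ is nonincreasing and $g(T)/T^\beta$ is nondecreasing for some $\beta>0$, then $V$ can be chosen so that $\log K(T)\asymp g(T)$.
\end{enumerate}
\end{theorem}

Since $K$ is monotone, part (i) gives $K(T)=e^{o(T)}$. No confinement, spectral gap or mixing is needed. The boundary is sharp: $\log K(T)\asymp T/\log^2T$ occurs, while no admissible potential has $\log K(T)\ge cT/\log T$ for all large $T$. The potential in (ii) is a nonincreasing function of one coordinate, so the particles have no barrier to cross.

To estimate $K$ for a given potential we use the \emph{load}
\begin{equation}\label{eq:L}
L(T):=\int_0^T\bigl(\rho_t(V)-\rho_{T+t}(V)\bigr)\d t .
\end{equation}
It is the fitness lost during $[0,T]$ in comparison with $[T,2T]$, a variant of Haldane's cost of selection \cite{haldane}.

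\begin{theorem}\label{t:load}
Under Assumption \ref{asm} there are $c,C>0$, depending only on $d,\sigma,C_V,M_4$, such that for all $T\ge16$
\[
c\max\Bigl\{L(T/4)-L(T/8),\ \frac{L(T/4)}{\log T}\Bigr\}-C\log T\ \le\ \log K(T)\ \le\ 2L(4T)+C\log T .
\]
\end{theorem}

In particular, for $\beta>0$ we have $\log K(T)=T^{\beta+o(1)}$ if and only if $L(T)=T^{\beta+o(1)}$. The terms $C\log T$ mean that the theorem does not distinguish between different polynomial growths of $K$.

\begin{corollary}\label{cor}
Let Assumption \ref{asm} hold. In (b) and (c), let $\rho_0$ have an exponential moment.
\begin{enumerate}[(a)]
\item If the bottom of the spectrum of $H=-\frac{\sigma^2}2\Delta+V$ on $L^2(\Rd)$ is an eigenvalue, for instance if $V\to\infty$ at infinity, then $K$ grows at most polynomially.
\item If $V(x)=(1+|x|^2)^{-\alpha/2}$ with $0<\alpha<2$, then $\log K(T)\asymp T^{(2-\alpha)/(2+\alpha)}$.
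\item Fix $d,\sigma,\rho_0$ and a sufficiently large $C_V$. Then $\sup_V\log K(T)\asymp T$, where the supremum is over the potentials that satisfy Assumption \ref{asm} with this constant.
\end{enumerate}
\end{corollary}

Thus $e^{CT}$ is the correct bound over the whole class, although no single potential attains it.

The upper bound comes from the self-adjointness of $H$. Up to polynomial factors, the mass of the unnormalized solution is log-convex in time. The amplification of sampling errors is controlled by the changes of its logarithmic slope, and these have a finite sum. For the lower bound, we show that if few particles suffice, then a fixed fraction of the mass at time $T$ descends from points that are not exceptionally productive. By continuing the semigroup to complex times we see that this is incompatible with a large change of slope.

\subsection{Related literature}

The closest work is \cite{borghi}, from which we take the algorithm, the distance and the hypotheses. Without a stability assumption, the classical estimates for Feynman--Kac particle systems have constants that are allowed to grow exponentially with the horizon; see \cite{crisan,delmoral}.

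Much better bounds are known when the limiting flow is stable. Time-uniform estimates are proved under uniform stability in \cite{rousset,journel} and under Lyapunov conditions in \cite{caffarel,lyapunov}. The paper \cite{caffarel} also shows divergence for a mutation with an unstable linear drift. In \cite{whiteley} the relative variance of the normalizing constant is bounded linearly in time, under conditions that imply a spectral gap. For the bootstrap filter with a fixed time step and confining potentials, \cite{gerber} shows that a number of particles logarithmic in the horizon controls the Kolmogorov distance. Where these results apply, their time dependence is more precise than that of Corollary \ref{cor}(a). Assumption \ref{asm} provides no such stability. In this generality we know of no earlier subexponential bound, nor of a lower bound valid for every potential. That finite populations lag behind equations driven by their tails is well known in physics \cite{tsimring,brunet}.

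Several ingredients of our proofs are borrowed. The comparison of $L^1$ and $L^2$ norms of a Schr\"odinger semigroup with polynomial loss is Simon's argument \cite{simon80}. The martingale decomposition of the particle error is standard \cite{delmoral}, and error bounds through norms of the Feynman--Kac propagator appear in \cite{eberle,schweizer}. Lemma \ref{l:dyadic} is the dyadic argument of \cite{dereich,fournier}. Lemma \ref{l:typical} adapts the idea behind the sample size lower bound for importance sampling in \cite{chatterjee}.

\section{Preliminary lemmas}\label{sec:lemmas}

In Sections \ref{sec:lemmas}--\ref{sec:lower}, Assumption \ref{asm} is in force and $c,C$ are positive constants depending only on $d,\sigma,C_V,M_4$. We always have $T\ge2$, so constant factors can be absorbed in $T^C$. We will use the bound $\ve(N,d)\le CN^{-1/(d+2)}$ and the duality formula
\[
\W(\mu,\nu)=\sup\{\mu(\phi)-\nu(\phi):0\le\phi\le1,\ \mathrm{Lip}(\phi)\le1\}.
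\]

Let $Y_t=Y_0+\sigma B_t$, where $Y_0\sim\rho_0$ and $B$ is an independent Brownian motion. We write $\E_x$ when $Y_0=x$. Hats denote time-discrete objects:
\begin{align*}
A_t&=\int_0^tV(Y_s)\,\d s,& Q_tf(x)&=\E_x\bigl[f(Y_t)e^{-A_t}\bigr],& \gamma_t&=\rho_0Q_t,& z(t)&=\gamma_t(1),\\
\hat A_n&=\tau\sum_{k<n}V(Y_{t_k}),& \hat Q^nf(x)&=\E_x\bigl[f(Y_{t_n})e^{-\hat A_n}\bigr],& \hat\gamma_n&=\rho_0\hat Q^n,& \hat z_n&=\hat\gamma_n(1).
\end{align*}
The solution of \eqref{eq:pde} is $\rho_t=\gamma_t/z(t)$, and the splitting scheme is $\hat\rho_n=\hat\gamma_n/\hat z_n$. Since $z'(t)=-\gamma_t(V)$,
\begin{equation}\label{eq:z}
\log z(t)=-\int_0^t\rho_s(V)\,\d s,\qquad L(T)=\log z(2T)-2\log z(T).
\end{equation}
Jensen's inequality and the reflection principle give
\begin{equation}\label{eq:crude}
z(t)\ge e^{-\E A_t}\ge e^{-C(1+t^2)},\qquad \PP\Bigl(\sup_{s\le t}\sigma|B_s|\ge R\Bigr)\le Ce^{-cR^2/t}.
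\end{equation}

\subsection{Log-convexity of the mass}

We recall some standard facts \cite{simon82}. On $L^2(\Rd)$ we have $Q_t=e^{-tH}$, with $H\ge0$ self-adjoint. The operator $Q_t$ has a continuous, symmetric, positive kernel $q_t(x,y)$, which satisfies the Chapman--Kolmogorov equation and is bounded by the transition density of $Y$. For $t\ge-1/2$ put
\[
w_x(t)=\|q_{1+t}(x,\cdot)\|_{L^2},\qquad \Phi(t)=\log\int w_x(t)\,\rho_0(\d x).
\]

\begin{lemma}\label{l:convex}
On $[0,\infty)$ the function $\Phi$ is convex, nonincreasing and $C$-Lipschitz, and
\begin{equation}\label{eq:Phi}
|\Phi(t)-\log z(t)|\le C\log(2+t).
\end{equation}
Moreover, for $t\ge1$ and $R\ge1$,
\begin{equation}\label{eq:reverse}
(Q_t1)^8\le CR^{4d}\,Q_{8(t-1)}1+C\,\PP(\sigma|B_t|\ge R).
\end{equation}
\end{lemma}

\begin{proof}
We have $w_x(t)=\|e^{-(t+1/2)H}q_{1/2}(x,\cdot)\|_{L^2}$. By the spectral theorem, $w_x$ is log-convex, nonincreasing and at most $C$ on $[-1/2,\infty)$. By H\"older's inequality, $\Phi$ is convex there, and it is nonincreasing.

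Let $t\ge0$. Apply Minkowski's inequality to $q_{1+t}(x,\cdot)=\int Q_t(x,\d y)q_1(y,\cdot)$, and the Cauchy--Schwarz inequality on the ball of radius $R$ around $x$. This gives
\begin{equation}\label{eq:w}
w_x(t)\le CQ_t1(x),\qquad Q_{1+t}1(x)\le CR^{d/2}w_x(t)+\PP(\sigma|B_{1+t}|\ge R).
\end{equation}
For $R=C(1+t)^{3/2}$ the last probability is at most $z(1+t)/2$, by \eqref{eq:crude}. Integrating in $x$, we get
\[
c(1+t)^{-3d/4}z(1+t)\le e^{\Phi(t)}\le Cz(t).
\]
In particular $\Phi(0)\ge-C$. The slopes of $\Phi$ on $[0,\infty)$ therefore lie between $2(\Phi(0)-\Phi(-1/2))\ge-C$ and $0$. The last display now yields \eqref{eq:Phi}.

Finally, log-convexity gives $w_x(t-1)^8\le w_x(0)^7w_x(8(t-1))$. Together with \eqref{eq:w}, this proves \eqref{eq:reverse}.
\end{proof}

We write $\Phi'$ for the right derivative and set
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\Phi(2t)-2\Phi(t)+\Phi(0)=2\int_0^t\bigl(\Phi'(2s)-\Phi'(s)\bigr)\d s .
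\end{equation}
This function is nondecreasing and satisfies $0\le\Lambda(t)\le Ct$. By \eqref{eq:z} and \eqref{eq:Phi},
\begin{equation}\label{eq:LLambda}
|L(t)-\Lambda(t)|\le C\log(2+t).
\end{equation}

\subsection{Bounds for the splitting scheme}

Given $T\ge2$, we fix $b=C_0T^2$ and then $R=C_1T^{3/2}$. By \eqref{eq:crude}, the constants can be taken so large that
\begin{equation}\label{eq:bR}
b\ge(1+C_V)T,\qquad 4e^{-b}\le z(8T),\qquad \PP\Bigl(\sup_{t\le T}\sigma|B_t|\ge R\Bigr)\le e^{-3b},
\end{equation}
and that the following lemma applies.

\begin{lemma}\label{l:compare}
Let $C_0$ be large enough, $\tau\le b^{-4}$ and $t_n\le T$. For $0\le f\le1$,
\[
\hat Q^nf\le e^4Q_{t_n}f+2e^{-b},\qquad Q_{t_n}f\le e^4\hat Q^nf+2e^{-b}.
\]
In particular $cz(t_n)\le\hat z_n\le Cz(t_n)$.
\end{lemma}

\begin{proof}
Consider the event that $\sigma|B_s-B_{t_k}|\le1/b$ for all $k<n$ and $s\in[t_k,t_{k+1}]$. Since $1/(b^2\tau)\ge\tau^{-1/2}\ge b^2$, its complement has probability at most
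\[
CT\tau^{-1}e^{-c/(b^2\tau)}\le CTe^{-cb^2/2}\le e^{-b}.
\]
The function $\log(C_V+V)$ is $1$-Lipschitz. On our event, $A_{t_n}+C_Vt_n$ and $\hat A_n+C_Vt_n$ are therefore within a factor $e^{1/b}$ of each other, whatever the starting point. If $\hat A_n\le b$, it follows that $A_{t_n}-\hat A_n\le2b(e^{1/b}-1)\le4$. Hence $e^{-\hat A_n}\le e^4e^{-A_{t_n}}+e^{-b}$ on the event, and the same holds with $A_{t_n}$ and $\hat A_n$ exchanged. Take expectations, and use \eqref{eq:bR} for the last claim.
\end{proof}

A sampling error made at step $k$ is amplified at step $n$ by the factor
\[
h_{k,n}=\frac{\hat z_k}{\hat z_n}\,\hat Q^{n-k}1,\qquad \hat\rho_k(h_{k,n})=1 .
\]

\begin{lemma}\label{l:h}
If $\tau\le b^{-4}$ and $t_k\le t_n\le T$, then $\hat\rho_k(h_{k,n}^8)\le\Theta:=T^Ce^{7\Lambda(4T)}$.
\end{lemma}

\begin{proof}
Put $s=t_k$ and $t=t_n$. By Lemma \ref{l:compare}, \eqref{eq:reverse} and \eqref{eq:bR},
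\[
\hat\gamma_k\bigl((\hat Q^{n-k}1)^8\bigr)\le C\gamma_s\bigl((Q_{t-s}1)^8\bigr)+Ce^{-b}\le T^Cz\bigl(s+8(t-s-1)^+\bigr).
\]
Here we used $Q_{t-s}1\le1$ if $t-s<1$, and the fact that $z$ is nonincreasing. Multiplying by $\hat z_k^7/\hat z_n^8$ and using Lemma \ref{l:convex}, we obtain
\[
\log\hat\rho_k(h_{k,n}^8)\le7\Phi(s)-8\Phi(t)+\Phi(8t-7s)+C\log T .
\]
By convexity, the right side is nonincreasing in $s$ and nondecreasing in $t$ on $\{s\le t\}$. At $(s,t)=(0,T)$ the three terms in $\Phi$ add up to $\Lambda(4T)+2\Lambda(2T)+4\Lambda(T)\le7\Lambda(4T)$.
\end{proof}

\subsection{Sampling errors}

Let $\F_k$ be generated by the particles up to step $k$, and write $\E_k=\E[\,\cdot\mid\F_k]$. The particle versions of $\hat z_n$ and $\hat\gamma_n$ are
\[
z_n^N=\prod_{k<n}\rho_k^N(e^{-\tau V}),\qquad \gamma_n^N=z_n^N\rho_n^N .
\]
The sequence $z_n^N$ is nonincreasing, and $z_{k+1}^N$ is $\F_k$-measurable.

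\begin{lemma}\label{l:var}
For every $\tau\in(0,1]$, all $l\le m$ and every bounded $f\ge0$,
\[
\E_l\,\gamma_m^N(f)=\gamma_l^N(\hat Q^{m-l}f),\qquad
\mathrm{Var}\bigl(\gamma_m^N(f)\mid\F_l\bigr)\le\frac{2z_l^N}{N}\,\E_l\,\gamma_m^N(f^2).
\]
In particular $\E\gamma_m^N=\hat\gamma_m$.
\end{lemma}

\begin{proof}
Given $\F_k$, the particles $X_{k+1}^i$ are independent. Their laws $P^i$ satisfy
\[
P^i\ge\hat Q(X_k^i,\cdot),\qquad \frac1N\sum_iP^i=\frac{\rho_k^N\hat Q}{\rho_k^N(e^{-\tau V})}.
\]
The second relation gives the formula for the mean.

Put $f_k=\hat Q^{m-k}f$ and $U_k=\gamma_k^N(f_k^2)$. Since $\hat Q(f_{k+1}^2)\ge f_k^2$, the process $U$ is a submartingale. Using $P^i(f_{k+1})\ge f_k(X_k^i)\ge0$, we get for $l\le k<m$
\begin{align*}
N\,\mathrm{Var}\bigl(\gamma_{k+1}^N(f_{k+1})\mid\F_k\bigr)
&\le z_{k+1}^N\Bigl(\E_kU_{k+1}-\frac{z_{k+1}^N}{z_k^N}U_k\Bigr)\\
&\le z_l^N(\E_kU_{k+1}-U_k)+(z_k^N-z_{k+1}^N)\,\E_kU_m .
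\end{align*}
Apply $\E_l$ and sum over $k$. The left sides add up to $N\,\mathrm{Var}(\gamma_m^N(f)\mid\F_l)$, because $\gamma_k^N(f_k)$ is a martingale. Both sums on the right telescope, and each is at most $z_l^N\E_lU_m$.
\end{proof}

For a finite signed measure $\eta$, let $\|\eta\|=\sup\{|\eta(\phi)|:|\phi|\le1,\ \mathrm{Lip}(\phi)\le1\}$.

\begin{lemma}\label{l:dyadic}
Let $\eta$ be a random finite signed measure, and let $\nu$ be a measure with $\nu(1+|x|^{5/2})\le\Gamma$, where $\Gamma\ge1$. If $\E|\eta(E)|\le\min\{\nu(E),\sqrt{\nu(E)/N}\}$ for all Borel sets $E$, then $\E\|\eta\|\le C\Gamma\ve(N,d)$.
\end{lemma}

\begin{proof}
Let $S_0=(-1,1]^d$ and $S_j=(-2^j,2^j]^d\setminus(-2^{j-1},2^{j-1}]^d$, so that $\nu(S_j)\le C\Gamma2^{-5j/2}$. Let $\mathcal D_{j,l}$ be the partition of $(-2^j,2^j]^d$ into $2^{ld}$ equal cubes. On $S_j$, replace a test function by its values at the centres of these cubes. These approximations converge uniformly as $l\to\infty$, and consecutive ones differ by at most $C2^{j-l}$. Hence
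\[
\|\eta\|\le C\sum_{j,l\ge0}2^{j-l}\sum_{E\in\mathcal D_{j,l}}|\eta(E\cap S_j)| .
\]
By the Cauchy--Schwarz inequality, the inner sum has expectation at most
\[
\min\bigl\{\nu(S_j),\,2^{ld/2}\sqrt{\nu(S_j)/N}\bigr\}\le C\Gamma2^{-5j/4}\min\{1,2^{ld/2}N^{-1/2}\}.
\]
The sum over $j$ converges, and $\sum_l2^{-l}\min\{1,2^{ld/2}N^{-1/2}\}\le C\ve(N,d)$.
\end{proof}

\section{Upper bound: the limits $N\to\infty$ and $\tau\to0$}\label{sec:upper}

\subsection{Particle error}

We stop the usual martingale when $z^N$ becomes too large. This removes the need for a Gr\"onwall argument.

\begin{proposition}\label{p:particles}
If $\tau\le b^{-4}$ and $t_n\le T$, then $\E\,\W(\rho_n^N,\hat\rho_n)\le T^Ce^{2\Lambda(4T)}\ve(N,d)$.
\end{proposition}

\begin{proof}
Choose $0=k_0<\dots<k_J=n$ with $(k_j-k_{j-1})\tau\le1$ and $J\le3T$, and put $k_{-1}=0$. Let $I_j$ be the indicator of the event that $z_{k_i}^N\le2\hat z_{k_i}$ for all $0\le i<j$. Define random signed measures by $D_0=(\rho_0^N-\rho_0)\hat Q^n$ and
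\[
D_j=\gamma_{k_j}^N\hat Q^{n-k_j}-\gamma_{k_{j-1}}^N\hat Q^{n-k_{j-1}}\quad(j\ge1),\qquad
\eta_n=\frac1{\hat z_n}\sum_{j=0}^JI_jD_j .
\]
For a Borel set $E$, the variables $I_jD_j(E)$ are martingale differences. By Lemma \ref{l:var}, and by independence for $j=0$,
\begin{equation}\label{eq:second}
\E\,\eta_n(E)^2\le\frac{4}{N\hat z_n^2}\sum_{j=0}^J\hat z_{k_{j-1}}\,\hat\gamma_{k_j}\bigl((\hat Q^{n-k_j}\one_E)^2\bigr)\le\frac{\nu(E)}N .
\end{equation}
In the last step we replaced one factor $\hat Q^{n-k_j}\one_E$ by $\hat Q^{n-k_j}1$ and set
\[
\nu(E)=4\sum_{j=0}^J\frac{\hat z_{k_{j-1}}}{\hat z_{k_j}}\ \hat\E\bigl[h_{k_j,n}(Y_{t_{k_j}})\,\one_E(Y_{t_n})\bigr],\qquad
\hat\E[\,\cdot\,]=\frac{\E[\,\cdot\ e^{-\hat A_n}]}{\hat z_n}.
\]

We now bound the moments of $\nu$. The ratios $\hat z_{k_{j-1}}/\hat z_{k_j}$ lie in $[1,T^C]$, by Lemmas \ref{l:convex} and \ref{l:compare}. Under $\hat\E$ the law of $Y_{t_k}$ is $h_{k,n}\hat\rho_k$. Lemma \ref{l:h}, H\"older's inequality and \eqref{eq:bR} give
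\begin{gather*}
\hat\E\,h_{k,n}(Y_{t_k})^6=\hat\rho_k(h_{k,n}^7)\le\Theta,\qquad
\hat\E|Y_0|^3=\rho_0(|x|^3h_{0,n})\le M_4^{3/4}\Theta^{1/8},\\
\hat\E|\sigma B_{t_n}|^3\le R^3+CT^{3/2}e^{-3b/2}/\hat z_n\le T^C .
\end{gather*}
By H\"older's inequality with exponents $6$ and $6/5$, and since $\frac16+\frac5{48}<\frac27$,
\[
\nu(1+|x|^{5/2})\le T^C\Theta^{2/7}\le\Gamma:=T^Ce^{2\Lambda(4T)} .
\]

Suppose that $I_{J+1}=0$, and let $j$ be the first index with $z_{k_j}^N>2\hat z_{k_j}$. The same construction with the blocks $k_0,\dots,k_j$ gives $\eta_{k_j}(1)=z_{k_j}^N/\hat z_{k_j}-1>1$. By \eqref{eq:second} and a union bound, $\PP(I_{J+1}=0)\le J\Gamma/N$.

If $I_{J+1}=1$, then $\eta_n=\gamma_n^N/\hat z_n-\hat\rho_n$. Thus $\rho_n^N-\hat\rho_n=\eta_n-\eta_n(1)\rho_n^N$, and $\W(\rho_n^N,\hat\rho_n)\le2\|\eta_n\|$. We also have $\E|I_{J+1}\eta_n(E)|\le2\hat\rho_n(E)\le\nu(E)$, by keeping only the term $j=J$ in $\nu$. So Lemma \ref{l:dyadic} applies to $I_{J+1}\eta_n$, and
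\[
\E\,\W(\rho_n^N,\hat\rho_n)\le J\Gamma/N+C\Gamma\ve(N,d).\qedhere
\]
\end{proof}

\subsection{Time-discretization error}

\begin{proposition}\label{p:time}
If $\tau\le b^{-4}$ and $t_n\le T$, then $\W(\hat\rho_n,\rho_{t_n})\le T^Ce^{\Lambda(4T)}\tau$.
\end{proposition}

\begin{proof}
As in \cite{borghi}, we start from It\^o's formula:
\[
Z:=A_{t_n}-\hat A_n=\sum_{k<n}\int_{t_k}^{t_{k+1}}(t_{k+1}-s)\Bigl(\sigma\nabla V(Y_s)\cdot\d B_s+\frac{\sigma^2}2\Delta V(Y_s)\,\d s\Bigr).
\]
We estimate $Z$ in $L^b$. The constant of the Burkholder--Davis--Gundy inequality for the $L^b$ norm is at most $Cb$, and the $L^b$ norm of $\sup_{s\le T}|B_s|^2$ is at most $CbT$. Since $\nabla V$ and $\Delta V$ grow at most quadratically,
\[
(\E_x|Z|^b)^{1/b}\le T^C(1+|x|^2)\,\tau .
\]
Let $G=\max\{e^{-A_{t_n}},e^{-\hat A_n}\}\le1$. We use H\"older's inequality, the bound $u^{1-1/b}\le e(u+e^{-b})$ for $u\ge0$, and Lemma \ref{l:compare}:
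\begin{align*}
\E_x\bigl|e^{-A_{t_n}}-e^{-\hat A_n}\bigr|\le\E_x\bigl[|Z|G\bigr]&\le(\E_x|Z|^b)^{1/b}(\E_xG)^{1-1/b}\\
&\le T^C\tau\,(1+|x|^2)\bigl(\hat Q^n1(x)+e^{-b}\bigr).
\end{align*}
For $0\le\phi\le1$ it follows that
\begin{align*}
\rho_{t_n}(\phi)-\hat\rho_n(\phi)&=\frac1{z(t_n)}\E\Bigl[\bigl(\phi(Y_{t_n})-\hat\rho_n(\phi)\bigr)\bigl(e^{-A_{t_n}}-e^{-\hat A_n}\bigr)\Bigr]\\
&\le T^C\tau\,\rho_0\bigl((1+|x|^2)(h_{0,n}+1)\bigr).
\end{align*}
By the Cauchy--Schwarz inequality and Lemma \ref{l:h}, this is at most $T^C\Theta^{1/8}\tau$.
\end{proof}

If $\tau>b^{-4}$, the left side of \eqref{eq:K} is at most $1\le b^4\tau$. The two propositions therefore give
\begin{equation}\label{eq:upper}
\log K(T)\le2\Lambda(4T)+C\log T\qquad(T\ge2).
\end{equation}

\section{Lower bound and proof of Theorem \ref{t:load}}\label{sec:lower}

\subsection{A consequence of particle accuracy}

The mean of $Q_{T-s}1$ under $\rho_s$ is $z(T)/z(s)$. Points where $Q_{T-s}1$ is much larger than its mean are rare, so a small population misses them. If such a population is accurate, these points cannot account for almost all of $z(T)$.

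\begin{lemma}\label{l:typical}
Let $1\le s\le T$. There is $U\in[1,T^CK(T)^{d+2}]$ such that the function
\[
f=Q_{T-s}1\cdot\one\{Q_{T-s}1\le Uz(T)/z(s)\}
\]
satisfies $\gamma_s(f)\ge z(T)/8$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation of $V$.} We claim that for $M=CT^4$, with $C$ large,
\begin{equation}\label{eq:trunc}
\int_0^T\rho_t\bigl((V-M)^+\bigr)\d t\le\frac1{20}.
\end{equation}
For $t\le1$ the integrand is at most $\E V(Y_t)^2/(Mz(1))\le C/M$. Let $1\le t\le T$. Suppose that $V(Y_t)>M$ and that $|Y_u-Y_t|\le1$ for $u\in[t-M^{-1/2},t]$. Then $V(Y_u)\ge M/e-C_V\ge M/4$ on this interval, so $A_t\ge\sqrt M/4$. With \eqref{eq:crude}, this gives $\gamma_t(V>M)\le Ce^{-c\sqrt M}$. By the Cauchy--Schwarz inequality, the integrand is at most $CTe^{-c\sqrt M/2}/z(T)$. The claim follows from \eqref{eq:crude}.

\emph{Step 2: the particles do not lose mass.} Fix $N\le T^CK(T)^{d+2}$ such that
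\[
T(M+C_V)K(T)\,\ve(N,d)\le\frac1{10}.
\]
Take $\tau=s/m$ and $n=\lfloor T/\tau\rfloor\ge m$. Below, $o(1)$ denotes deterministic quantities that vanish as $m\to\infty$ with $s,T,N$ fixed. Let $k^*$ be the first $k$ with $z_k^N<z(t_k)/2$.

Jensen's inequality gives $-\log z_k^N\le\tau\sum_{j<k}\rho_j^N(V)$. Since $t\mapsto\rho_t(V)$ is continuous, \eqref{eq:z} gives $-\log z(t_k)=\tau\sum_{j<k}\rho_{t_j}(V)+o(1)$, uniformly in $k\le n$. The oscillation and the Lipschitz constant of $V\wedge M$ are at most $M+C_V$. On $\{k^*\le n\}$ we therefore have
\begin{align*}
\log2-o(1)&\le\tau\sum_{j<k^*}(\rho_j^N-\rho_{t_j})(V)\\
&\le\tau\sum_{j<n}\Bigl[(M+C_V)\W(\rho_j^N,\rho_{t_j})+\frac{2\gamma_j^N((V-M)^+)}{z(t_j)}\Bigr].
\end{align*}
By \eqref{eq:K}, the first part of the last sum has expectation at most $1/10+o(1)$. By $\E\gamma_j^N=\hat\gamma_j$ and dominated convergence, the expectation of the second part tends to twice the integral in \eqref{eq:trunc}. Markov's inequality gives $\PP(k^*>n)\ge1/2$ for large $m$.

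\emph{Step 3: the particles miss the productive points.} Let $U=8N$ and
\[
E=\{Q_{T-s}1>Uz(T)/z(s)\},
\]
so that $\rho_s(E)\le1/U$. If $k^*>n$ and $\rho_m^N(E)>0$, then $\gamma_m^N(E)\ge z(s)/(2N)$. This has probability at most
\[
2N\hat\gamma_m(E)/z(s)=2N\rho_s(E)+o(1)\le\tfrac14+o(1).
\]
So with probability at least $1/4-o(1)$ we have both $\rho_m^N(E)=0$ and $z_n^N\ge z(T)/2$. By Lemma \ref{l:var},
\[
\bigl(\tfrac18-o(1)\bigr)z(T)\le\E\bigl[z_n^N;\,\rho_m^N(E)=0\bigr]\le\E\,\gamma_m^N(\one_{E^c}\hat Q^{n-m}1)=\E\bigl[e^{-\hat A_n};\,Y_s\notin E\bigr].
\]
The right side tends to $\E[e^{-A_T};Y_s\notin E]=\gamma_s(f)$.
\end{proof}

\subsection{Continuation to complex times}

Let $\omega\in(0,1)$ be the probability that planar Brownian motion started at $0$ hits the segment $[-1,-1/2]$ before the unit circle. We use the following case of the two-constants theorem \cite[Section 4.3]{ransford}. Let $\Psi$ be subharmonic near the disc $\{|\zeta-u|\le r\}$, with $u$ real. If $\Psi\le m_1$ on the disc and $\Psi\le m_2$ on $[u-r,u-r/2]$, then
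\begin{equation}\label{eq:two}
\Psi(u)\le(1-\omega)m_1+\omega m_2 .
\end{equation}

\begin{proposition}\label{p:lower}
For $T\ge2$ and $0<S\le T/2$,
\[
\log K(T)\ge cS\bigl(\Phi'(T/2)-\Phi'(S)\bigr)-C\log T .
\]
\end{proposition}

\begin{proof}
The function $\delta(v)=\Phi'(T/2)-\Phi'(v)$ is bounded and nonincreasing on $[0,S]$. We may assume that $\delta(S)>0$, and we put $\vartheta=\omega S\delta(S)/20$.

We first find an interval $[u-r,u+r]\subset[S/2,S]$ such that
\begin{equation}\label{eq:interval}
r\,\delta(u+r)=\vartheta,\qquad \delta(u-r)\le(1+\omega/4)\,\delta(u+r).
\end{equation}
The argument is that of Borel's growth lemma. Start from $u_0=S$ and set $r_j=\vartheta/\delta(u_j)$ and $u_{j+1}=u_j-2r_j$. Stop at the first $j$ with $\delta(u_{j+1})\le(1+\omega/4)\delta(u_j)$. Up to and including this index we have $r_j\le\frac{\omega S}{20}(1+\omega/4)^{-j}$. Hence $\sum2r_j\le S/2$, and all the points stay in $[S/2,S]$. The procedure stops because $\delta$ is bounded, and its last interval $[u_{j+1},u_j]$ satisfies \eqref{eq:interval}.

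Apply Lemma \ref{l:typical} with $s=1+u$, and let $f_x(y)=f(y)\one\{|y-x|\le R\}$. The function
\[
F(\zeta)=\int\bigl\langle e^{-\zeta H}q_1(x,\cdot),f_x\bigr\rangle_{L^2}\,\rho_0(\d x)
\]
is holomorphic on $\{\operatorname{Re}\zeta>0\}$. It has three properties. First, by Lemma \ref{l:typical} and \eqref{eq:bR},
\[
F(u)\ge\gamma_s(f)-\PP(\sigma|B_s|>R)\ge z(T)/16 .
\]
Second, $\|e^{-\zeta H}q_1(x,\cdot)\|_{L^2}=w_x(\operatorname{Re}\zeta)$ and $\|f_x\|_{L^2}\le CR^{d/2}Uz(T)/z(s)$. By Lemma \ref{l:convex},
\begin{equation}\label{eq:Fdisc}
|F(\zeta)|\le T^CUz(T)\,e^{\Phi(\operatorname{Re}\zeta)-\Phi(u)} .
\end{equation}
Third, for real $v\in(0,u]$, positivity of the kernel gives
\begin{equation}\label{eq:Fslit}
0\le F(v)\le\gamma_{1+v}(Q_{T-s}1)=z\bigl(T-(u-v)\bigr).
\end{equation}

Consider the subharmonic function
\[
\Psi(\zeta)=\log|F(\zeta)|-\log z(T)-\Phi'(u)(\operatorname{Re}\zeta-u).
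\]
On the disc $|\zeta-u|\le r$, we get from \eqref{eq:Fdisc} and \eqref{eq:interval}
\[
\Psi\le\log U+C\log T+r\bigl(\delta(u-r)-\delta(u+r)\bigr)\le\log U+C\log T+\omega\vartheta/4 .
\]
For $v\in[u-r,u-r/2]$ we use \eqref{eq:Fslit}, \eqref{eq:Phi} and $T-r\ge T/2$ to get
\[
\Psi(v)\le C\log T-(u-v)\bigl(\Phi'(T/2)-\Phi'(u)\bigr)\le C\log T-\vartheta/2 .
\]
Now \eqref{eq:two} yields
\[
-\log16\le\Psi(u)\le\log U+C\log T-\omega\vartheta/4 .
\]
Since $\log U\le(d+2)\log K(T)+C\log T$, this is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:load}}

\begin{proof}
The upper bound follows from \eqref{eq:upper} and \eqref{eq:LLambda}. By \eqref{eq:Lambda} and Proposition \ref{p:lower} with $S=T/8$,
\[
\Lambda(T/4)-\Lambda(T/8)\le\frac T4\bigl(\Phi'(T/2)-\Phi'(T/8)\bigr)\le C\bigl(\log K(T)+\log T\bigr).
\]
Add these inequalities over the horizons $2^{-j}T\ge2$, $j\ge0$. Since $K$ is nondecreasing, we obtain
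\[
\Lambda(T/4)\le C\log T\,\bigl(\log K(T)+\log T\bigr).
\]
By \eqref{eq:LLambda} we may replace $\Lambda$ by $L$ in both estimates.
\end{proof}

\section{Examples and proof of the main Theorem}\label{sec:examples}

For the constructions, let $\rho_0$ have an exponential moment. Then
\begin{equation}\label{eq:tail}
\PP\Bigl(|Y_0|+\sup_{u\le t}\sigma|B_u|\ge r\Bigr)\le Ce^{-c\min\{r,\,r^2/t\}},
\end{equation}
with constants depending on $d,\sigma,\rho_0$. Let $e_1$ be the first basis vector. For $\varphi\in H^1(0,t)$ with $\varphi(0)=0$, the Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{eq:CM}
\log z(t)\ge-\int_0^t\Bigl(\frac{\varphi'(u)^2}{2\sigma^2}+\E\,V\bigl(Y_u+\varphi(u)e_1\bigr)\Bigr)\d u .
\end{equation}

\subsection{A descending staircase}

Let $g$ be as in Theorem \ref{t:main}(ii), and fix $\theta\in(1,2)$. In this subsection the constants, and the meaning of ``large $k$'', depend only on $d,\sigma,\rho_0,\theta$ and an upper bound for $\int_1^\infty T^{-2}g(T)\,\d T$. For $k\ge0$ put
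\[
a_k=\sum_{j=0}^k\theta^{k-j}\bigl(1+g(2^{j+1})\bigr).
\]
The integral condition gives $\sum_j2^{-j}g(2^{j+1})\le C$. Hence
\begin{equation}\label{eq:a}
a_k\ge\max\{\theta^k,g(2^{k+1})\},\quad a_{k+1}\ge\theta a_k,\quad \sum_{j\le k}a_j\le\frac{\theta a_k}{\theta-1},\quad \sum_{k\ge0}2^{-k}a_k\le C .
\end{equation}
Let $\kappa,\mu\ge1$ be constants, to be fixed in this order, and set
\[
\ell_k=\kappa\sqrt{2^ka_k},\qquad r_0=0,\qquad r_{k+1}=r_k+5\ell_k,\qquad v_k=\mu\sum_{j\ge k}2^{-j}a_j .
\]
Take a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Define
\begin{equation}\label{eq:V}
V(x)=\mu\sum_{j\ge0}2^{-j}a_j\,\chi(x_1-r_{j+1}).
\end{equation}
This potential is smooth and bounded together with all its derivatives. It is nonincreasing in $x_1$ and equals $v_k$ on the plateau $r_k\le x_1\le r_k+4\ell_k$. Since $a_k\le C2^k$, \eqref{eq:tail} gives
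\begin{equation}\label{eq:tailk}
\PP\Bigl(|Y_0|+\sup_{u\le2^{k+1}}\sigma|B_u|\ge\ell_k/2\Bigr)\le Ce^{-c\kappa a_k},
\end{equation}
with $c,C$ independent of $\kappa$ and $\mu$.

Selection does not distinguish between the points of a plateau, so it does not help the particles to cross it.

\begin{lemma}\label{l:behind}
One can fix $\kappa$, independently of $\mu$, so that the following holds. If $\tau\in(0,1]$, $t_n\le2^{k+1}$ and $N\le e^{(d+3)a_k}$, then
\[
\PP\bigl(\rho_n^N(x_1>r_k+2\ell_k)>0\bigr)\le C\mu2^ke^{-a_k}.
\]
\end{lemma}

\begin{proof}
Call a particle marked if its parent is marked or if its first coordinate is at least $r_k+\ell_k$. Take two independent families $\xi$ and $\xi'$ of standard Gaussian vectors. Use $\xi$ for the increments of children of unmarked parents, and $\xi'$ for those of marked parents. This does not change the law of the system. With the same random inputs, run an auxiliary system in which every marked particle is given the potential value $v_k$, wherever it is.

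In the auxiliary system, the genealogy, the marks and the positions of the children of unmarked parents do not depend on $\xi'$. Condition on them. Along each line of descent, the displacement from its first marked member is then a Gaussian random walk with at most $n$ steps of covariance $\sigma^2\tau I_d$. Every particle lies on a line that ends at step $n$ or at a childless particle. A childless particle has been resampled, which at each step has probability at most $\tau v_0$. The expected number of these lines is thus at most $N(1+v_0t_n)\le CN\mu2^k$.

Consider the following events in the auxiliary system:
\begin{itemize}[itemsep=0pt,label=$-$]
\item some initial particle is marked;
\item one of the $Nn$ vectors $\sigma\sqrt\tau\,\xi_j^i$ has length at least $\ell_k/2$;
\item on some line, the displacement from the first marked member reaches length $\ell_k/2$.
\end{itemize}
For large $\kappa$ the second event has probability at most $CNt_n\tau^{-1}e^{-c\ell_k^2/\tau}\le CNt_ne^{-c\ell_k^2}$. The other two are estimated by \eqref{eq:tailk} and a union bound. The total is at most $CN\mu2^ke^{-c\kappa a_k}$, and we fix $\kappa$ with $c\kappa\ge d+4$.

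Outside these events, every marked particle up to step $n$ has first coordinate in $[r_k+\ell_k/2,\,r_k+2\ell_k]$, where $V=v_k$. By induction on the step, the two systems then coincide, and no particle lies beyond $r_k+2\ell_k$.
\end{proof}

The solution of the PDE crosses the plateau within the same time.

\begin{lemma}\label{l:ahead}
One can fix $\mu$ so that, for large $k$ and $t\in[2^k,2^{k+1}]$,
\[
\log z(t)\ge-v_kt+a_k,\qquad \rho_t(x_1\le r_k+3\ell_k)\le Ce^{-ca_k}.
\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\mu$. Let $s_j=\frac{\theta-1}{2\theta}2^j$. Let $\varphi$ interpolate linearly between $\varphi(0)=0$ and the values $\varphi(s_j)=2r_{j+1}$ for $0\le j\le k$, and let it be constant after $s_k$. By \eqref{eq:a},
\[
\int_0^t\varphi'(u)^2\,\d u\le C\sum_{j\le k}2^{-j}\ell_j^2\le Ca_k .
\]
If $u\in[s_0,t]$ and $i\le k$ is the largest index with $s_i\le u$, then $u\le2^{i+1}$ and $\varphi(u)/2\ge\ell_i$. By \eqref{eq:tailk},
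\[
\int_{s_0}^t\PP\bigl(|Y_u|>\varphi(u)/2\bigr)\d u\le C\sum_i2^ie^{-ca_i}\le C .
\]
For $j\le k$, the $j$-th term of \eqref{eq:V} vanishes at $Y_u+\varphi(u)e_1$ whenever $u\ge s_j$ and $|Y_u|\le\varphi(u)/2$. Using \eqref{eq:a} and $(v_k-v_{k+1})t\ge\mu a_k$, we obtain
\[
\int_0^t\E\,V\bigl(Y_u+\varphi(u)e_1\bigr)\d u\le v_{k+1}t+\mu\sum_{j\le k}2^{-j}a_j(s_j+C)\le v_kt-\frac{\mu a_k}2+C\mu .
\]
By \eqref{eq:CM}, $\log z(t)\ge-v_kt+(\mu/2-C)a_k-C\mu$. Fixing $\mu$ large proves the first claim.

Paths whose first coordinate stays below $r_k+4\ell_k$ up to time $t$ have $A_t\ge v_kt$. They contribute at most $e^{-a_k}z(t)$ to the mass of $\gamma_t$.

For the other paths, let $y_1\ge r_k+4\ell_k$ and $u\le t$. Each Riemann sum for $A_u$ is a nonincreasing function of the independent increments of the first coordinate. So is the indicator of $\{Y_u\cdot e_1\le r_k+3\ell_k\}$. Harris' inequality \cite{harris} says that a bounded nondecreasing and a bounded nonincreasing function of independent variables have nonpositive covariance. Passing to the limit in the Riemann sums, we get
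\[
\E_y\bigl[e^{-A_u};\,Y_u\cdot e_1\le r_k+3\ell_k\bigr]\le Q_u1(y)\,\PP(\sigma|B_u|\ge\ell_k)\le Ce^{-ca_k}Q_u1(y).
\]
Apply the strong Markov property at the first time the first coordinate is at least $r_k+4\ell_k$. It shows that these paths contribute at most $Ce^{-ca_k}z(t)$ to $\gamma_t(x_1\le r_k+3\ell_k)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
(i) By Lemma \ref{l:convex}, the numbers $p_k=2^{-k}(\Phi(2^k)-\Phi(0))$ lie in $[-C,0]$. Since $2^{-k-1}\Lambda(2^k)=p_{k+1}-p_k$, we have $\sum_k2^{-k}\Lambda(2^k)<\infty$. By \eqref{eq:upper}, $\sum_k2^{-k}\log K(2^k)<\infty$. As $K$ is nondecreasing, the integral converges.

(ii) Take the potential \eqref{eq:V} with any $\theta\in(1,2)$, and use the test function
\[
\phi(x)=\min\{1,(x_1-r_k-2\ell_k)^+\}.
\]
Since $\ell_k\ge1$ and $a_k\ge\theta^k$, Lemmas \ref{l:behind} and \ref{l:ahead} give, for large $k$,
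\begin{equation}\label{eq:fail}
\E\,\W(\rho_n^N,\rho_{t_n})\ge1-Ce^{-ca_k}\qquad\text{if }t_n\in[2^k,2^{k+1}],\ N\le e^{(d+3)a_k},\ \tau\in(0,1].
\end{equation}
We have $g\le a_k$ on $[2^k,2^{k+1}]$, so the stated limit follows. For $T$ in this interval, take $N=\lfloor e^{(d+3)a_k}\rfloor$ and $\tau=T/n$, and let $n\to\infty$. For large $k$, \eqref{eq:fail} gives
\[
K(T)\ge\frac1{2\ve(N,d)}\ge cN^{1/(d+2)}\ge e^{a_k}\ge e^{g(T)} .
\]

(iii) Constants may now depend on $g$. The hypotheses force $\beta\le1$, and we choose $\theta=2^{\beta/2}$. Then $a_k\asymp g(2^k)$, and $2^{-j}a_j\le C2^{-k}a_k$ for $j\ge k$.

Let $t=2^{k+1}$. Classify the paths by the smallest $m\ge k$ such that the first coordinate stays below $r_m+4\ell_m$ up to time $t$. Such a path has $A_t\ge v_mt\ge v_kt-C(m-k)a_k$. For $m>k$ its class has probability at most $Ce^{-ca_{m-1}}$, by \eqref{eq:tailk}. Therefore
\[
z(2^{k+1})\le e^{-v_k2^{k+1}}\Bigl(1+C\sum_{i\ge1}e^{a_k(Ci-c\theta^{i-1})}\Bigr)\le e^{-v_k2^{k+1}+Ca_k}.
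\]
Together with \eqref{eq:z} and Lemma \ref{l:ahead} at time $2^k$, this gives $L(2^k)\le Ca_k$ for large $k$. By Theorem \ref{t:load}, $\log K(2^{k-2})\le Cg(2^k)$. Since $K$ is monotone and $g(2T)\le2g(T)$, we get $\log K(T)\le Cg(T)$ for large $T$. The reverse inequality is part (ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
(a) Let $\lambda$ be the bottom of the spectrum, and let $\psi\ge0$ be a normalized eigenfunction for it. For $t\ge0$,
\[
0<e^{-\lambda t}\langle q_1(x,\cdot),\psi\rangle_{L^2}\le w_x(t)\le Ce^{-\lambda t}.
\]
Hence $\Phi(t)+\lambda t$ is bounded, and so is $\Lambda$. The claim follows from \eqref{eq:upper}.

(b) Let $\beta=(2-\alpha)/(2+\alpha)$ and $\varphi(t)=t^{2/(2+\alpha)}$. For $t\ge1$, \eqref{eq:tail} gives
\[
\PP\Bigl(\sup_{u\le t}|Y_u|\ge\varphi(t)/2\Bigr)\le Ce^{-ct^\beta}.
\]
Outside this event we have $A_t\ge ct^\beta$ and $V(Y_t+\varphi(t)e_1)\le Ct^{\beta-1}$. The first bound gives $z(t)\le Ce^{-ct^\beta}$. The second, with \eqref{eq:CM} and $\varphi'(t)^2\le t^{\beta-1}$, gives $z(t)\ge e^{-Ct^\beta}$. Thus $-\Phi(t)\asymp t^\beta$, and \eqref{eq:upper} gives $\log K(T)\le CT^\beta$.

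By convexity, for $a>1$,
\[
\frac{\Phi(t)-\Phi(at)}{(a-1)t}\le-\Phi'(t)\le\frac{\Phi(0)-\Phi(t)}t .
\]
Taking $a$ large shows that $-\Phi'(t)\asymp t^{\beta-1}$. Proposition \ref{p:lower}, with $S$ a small fixed multiple of $T$, now gives $\log K(T)\ge cT^\beta$ for large $T$.

(c) The upper bound follows from \eqref{eq:upper} and $\Lambda(t)\le Ct$, whose constants are uniform over the class. For the lower bound, use \eqref{eq:V} with $\theta=3/2$ and $g=T_0\one_{[T_0,\infty)}$, where $T_0\ge1$. Then $\int_1^\infty T^{-2}g(T)\,\d T=1$, so all constants and thresholds in the proof of Theorem \ref{t:main}(ii) are independent of $T_0$. These potentials satisfy Assumption \ref{asm} with a common $C_V$, and $K(T_0)\ge e^{T_0}$ for all large $T_0$.
\end{proof}

\end{document}
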